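\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{\LARGE \bf
A Midpoint Proof of Local Convexity and Uniqueness\\
for Payoff Estimation in Large Network Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the estimation of payoff parameters in a large network game by least squares fitting of a graphon equilibrium to observed actions.
Al Taha and Parise proved that the objective is smooth and that, with high probability in large populations, it is locally strictly convex and has a unique global minimizer.
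We give a short proof of their theorem under the same assumptions.
Their analysis of the Hessian is replaced by one inequality between increments of the equilibrium, which yields midpoint convexity directly from identifiability.
The proof needs no auxiliary lemmas and no second derivatives, and it gives an explicit radius and modulus of strong convexity.
\end{abstract}

\section{INTRODUCTION}

A planner who wishes to influence a population of strategic agents must first learn how they respond to one another.
In models of peer effects or product adoption, this amounts to recovering a few payoff parameters from equilibrium behavior.
Classical identification results, such as those of Bramoull\'e et al.~\cite{bramoulle}, take the network of interactions as given.
In a large population, however, the planner may know only the distribution from which the network was drawn.

Parise and Ozdaglar \cite{parise} describe this distribution by a graphon and show that equilibria on sampled networks approach the equilibrium of a limiting graphon game.
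This leads them to estimate the parameters by fitting the limiting equilibrium to the observed one.
Al Taha and Parise \cite[Theorem~1]{altaha} then proved that the resulting least squares problem is smooth, locally strictly convex and uniquely solvable.
The main work in their proof concerns convexity.
They split the Hessian of the objective into a Gram matrix and a residual term, and establish three lemmas \cite[Lemmas~6--8]{altaha}.
The first shows, by a Taylor expansion and a contradiction, that the Gram matrix is positive definite at the true parameter.
The second shows that the residual term vanishes there in probability.
The third shows that both terms are continuous, uniformly in the population size.

In this work, we prove the same theorem without these three steps.
The argument rests on one observation: a given parameter step changes the equilibrium by nearly the same increment from nearby starting points.
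Starting from the true parameter, the increment is long, by identifiability.
At a nearby parameter, therefore, the forward and backward increments are both long and nearly cancel each other.
Expanding a square turns these two facts into midpoint convexity.
For smoothness and for the passage from local to global uniqueness, which are already short in \cite{altaha}, we follow that paper.

The good behavior of nonlinear least squares at small residuals is a classical theme; see Demidenko \cite{demidenko} and Chavent \cite{chavent} for criteria based on curvature.
Hessian estimates underlie the local convexity results for inverse problems in \cite{bohr} and the explicit convexity radii in \cite{michelena}.
Closer in technique are the midpoint arguments of Polyak \cite{polyak} and, in terms of second differences, of Banakh et al.~\cite{banakh}, which show that images of small balls under regular maps are convex.
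We borrow their use of midpoints, but none of their results.

Section~\ref{sec:games} recalls the games and Section~\ref{sec:problem} the estimator.
Section~\ref{sec:main} states the theorem and contains its whole proof.
Section~\ref{sec:smooth} discusses how much smoothness the argument requires.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1])$.
A function $f$ is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-strongly convex if $f-\frac{\mu}{2}\|\cdot\|^2$ is convex.

\section{Background on Finite and Infinite Network Games} \label{sec:games}

\subsection{Finite network games}

Let $N$ agents be linked by an adjacency matrix $P$ with zero diagonal.
Agent $i$ has a characteristic $\theta^i\in\mathbb{R}^m$, chooses $s^i\in\mathcal{S}\subseteq\mathbb{R}$ and receives the payoff $U(s^i,z^i,\theta^i)$, where $z^i:=\frac1N\sum_j P_{ij}s^j$.
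A profile is a Nash equilibrium if each $s^i$ maximizes $U(\cdot,z^i,\theta^i)$ over $\mathcal{S}$.

\subsection{Graphon games}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, with associated operator $(\mathbb{W}f)(x):=\int_0^1W(x,y)f(y)\,dy$.
In the graphon game, every $x\in[0,1]$ is an agent with characteristic $\theta(x)$.
A profile $\bar s\in L^2([0,1])$ is a Nash equilibrium if, for every $x$, the action $\bar s(x)$ maximizes $U(\cdot,(\mathbb{W}\bar s)(x),\theta(x))$ over $\mathcal{S}$.

\begin{assumption}[Existence and uniqueness] \label{a:game}
(i) The payoff $U(s,z,\theta)$ is continuously differentiable and $\alpha_U$-strongly concave in $s$, and $\nabla_sU$ is $\ell_U$-Lipschitz in $z$ and $\ell_\theta$-Lipschitz in $\theta$, all with uniform constants.
(ii) $\mathcal{S}$ is a compact interval, and we set $s_{\max}:=\max_{s\in\mathcal{S}}|s|$.
(iii) The largest eigenvalue of $\mathbb{W}$ is smaller than $\alpha_U/\ell_U$.
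\end{assumption}

\subsection{Sampled network games}

Draw $N$ independent uniform points of $[0,1]$ and label them $t_1\le\dots\le t_N$.
Give agent $i$ the characteristic $\theta(t_i)$, and link each pair $i<j$ independently with probability $W(t_i,t_j)$.
We represent an equilibrium of this game by the step function $\bar s^{[N]}:[0,1]\to\mathcal{S}$ whose value on the $i$th of $N$ equal subintervals is the action of agent $i$.

\begin{proposition}[{\cite[Theorems 1 and 2]{parise}}] \label{prop:conv}
Under Assumption~\ref{a:game}, the graphon game has exactly one equilibrium $\bar s$, and $\|\bar s^{[N]}-\bar s\|_{L^2}\to0$ almost surely as $N\to\infty$.
\end{proposition}

This is the only result about games that we use.
It is taken from \cite{parise} in the same form in \cite{altaha}.

\section{The estimation problem} \label{sec:problem}

Suppose now that the characteristics $\theta_\eta$ depend on a parameter $\eta\in\Xi\subseteq\mathbb{R}^n$ and that Assumption~\ref{a:game} holds for every $\eta\in\Xi$.
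Let $\bar s_\eta$ be the corresponding graphon equilibrium.
The planner observes an equilibrium $\bar s^{[N]}$ sampled under an unknown parameter $\bar\eta\in\Xi$, and estimates $\bar\eta$ by solving
\begin{align} \label{eq:problem}
    \min_{\eta\in\Xi}\ J(\eta), \qquad J(\eta):=\|\bar s_\eta-\bar s^{[N]}\|_{L^2}^2 .
\end{align}

\begin{assumption}[Identifiability] \label{a:id}
For some $L_{\bar\eta}>0$,
\begin{align} \label{eq:id}
    \|\eta-\bar\eta\|\le L_{\bar\eta}\|\bar s_\eta-\bar s_{\bar\eta}\|_{L^2}
    \quad\text{for all }\eta\in\Xi .
\end{align}
\end{assumption}

Throughout, we write $\kappa:=1/L_{\bar\eta}$.

\section{Properties of the estimation problem} \label{sec:main}

The two remaining hypotheses of \cite{altaha} are the following.

\begin{assumption}[Convex parameter set] \label{a:convex}
$\Xi$ is convex and $\bar\eta\in\operatorname{int}(\Xi)$.
\end{assumption}

\begin{assumption}[Smoothness of equilibrium] \label{a:smooth}
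The map $\eta\mapsto\bar s_\eta(x)$ and its first two derivatives are Lipschitz on $\Xi$, with constants independent of $x$.\footnote{This is the sense in which \cite{altaha} uses and verifies its assumption. Requiring only the second derivative to be uniformly Lipschitz is equivalent. Indeed, $\Xi$ is bounded by \eqref{eq:id} and $|\bar s_\eta(x)|\le s_{\max}$, so the quadratic Taylor polynomial at $\bar\eta$ is then bounded on $\Xi$, uniformly in $x$. As $\Xi$ contains a ball, its coefficients are uniformly bounded, and hence so are the second and first derivatives throughout $\Xi$.}
\end{assumption}

From Assumption~\ref{a:smooth} we retain only two constants $L_1,L_2>0$ such that, for all $x\in[0,1]$ and $\eta,\eta'\in\Xi$,
\begin{equation} \label{eq:lip}
\begin{aligned}
    \|\nabla\bar s_\eta(x)\|&\le L_1,\\
    \|\nabla\bar s_\eta(x)-\nabla\bar s_{\eta'}(x)\|&\le L_2\|\eta-\eta'\|,
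\end{aligned}
\end{equation}
where gradients are taken in the parameter.
Let $\mathcal{B}$ be the closed ball centered at $\bar\eta$ with a radius $r>0$ so small that
\begin{align} \label{eq:radius}
    \mathcal{B}\subseteq\Xi \quad\text{and}\quad (2L_1+5\kappa)L_2r\le\kappa^2 .
\end{align}
This ball depends neither on $N$ nor on the sample.
The next statement is \cite[Theorem~1]{altaha}, with explicit constants.

\begin{theorem} \label{thm:main}
Let Assumption~\ref{a:game} hold for every $\eta\in\Xi$, and let Assumptions~\ref{a:id}, \ref{a:convex} and \ref{a:smooth} hold. Then
\begin{enumerate}
    \item $J$ is $L$-smooth on $\Xi$, with $L=2L_1^2+4s_{\max}L_2$.
\end{enumerate}
Furthermore, given $\delta>0$, there is $\bar N$ such that, with probability at least $1-\delta$, simultaneously for all $N>\bar N$,
\begin{enumerate}\addtocounter{enumi}{1}
    \item $J$ is $\kappa^2$-strongly convex, hence strictly convex, on $\mathcal{B}$;
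    \item problem \eqref{eq:problem} has exactly one solution.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By \eqref{eq:lip}, we may differentiate under the integral:
\begin{align*}
    \nabla J(\eta)=2\int_0^1\big(\bar s_\eta(x)-\bar s^{[N]}(x)\big)\,\nabla\bar s_\eta(x)\,dx .
\end{align*}
The first factor of the integrand is bounded by $2s_{\max}$ and is $L_1$-Lipschitz in $\eta$.
The second is bounded by $L_1$ and is $L_2$-Lipschitz.
Their product is thus $(L_1^2+2s_{\max}L_2)$-Lipschitz, which proves 1).

We deduce the other two parts from the inequality
\begin{align} \label{eq:close}
    \|\bar s^{[N]}-\bar s_{\bar\eta}\|_{L^2}\le\kappa r/2 .
\end{align}
This suffices: by the almost sure convergence in Proposition~\ref{prop:conv}, the probability that \eqref{eq:close} holds for all $N>\bar N$ tends to one as $\bar N\to\infty$.

2) For $\xi,\xi+v\in\Xi$, consider the increment
\begin{align*}
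    \Delta_v(\xi):=\bar s_{\xi+v}-\bar s_\xi=\int_0^1v^\top\nabla\bar s_{\xi+tv}\,dt .
\end{align*}
By \eqref{eq:lip}, any two increments with the same step satisfy
\begin{align} \label{eq:key}
    \|\Delta_v(\xi)-\Delta_v(\xi')\|_{L^2}\le L_2\|v\|\,\|\xi-\xi'\| .
\end{align}
Take any two points of $\mathcal{B}$ and write them as $\eta\pm v$.
Then $\eta\in\mathcal{B}$ and $\|v\|\le r$, so $\bar\eta\pm v\in\mathcal{B}$ as well.
Put
\begin{align*}
    p_\pm:=\Delta_{\pm v}(\eta), \qquad e:=\bar s_\eta-\bar s^{[N]} .
\end{align*}
Identifiability says that $\|\Delta_{\pm v}(\bar\eta)\|_{L^2}\ge\kappa\|v\|$.
Comparing $p_\pm$ with these increments through \eqref{eq:key} gives
\begin{align} \label{eq:long}
    \|p_\pm\|_{L^2}\ge(\kappa-L_2r)\|v\|,
\end{align}
where $\kappa-L_2r>0$ by \eqref{eq:radius}.
Comparing $p_+$ with $\Delta_v(\eta-v)=-p_-$ in the same way gives
\begin{align} \label{eq:cancel}
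    \|p_++p_-\|_{L^2}\le L_2\|v\|^2 .
\end{align}
Also, $\|e\|_{L^2}\le L_1r+\kappa r/2$ by \eqref{eq:lip} and \eqref{eq:close}.
Expanding $J(\eta\pm v)=\|e+p_\pm\|_{L^2}^2$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
    J(\eta+v)&+J(\eta-v)-2J(\eta)\\
    &=\|p_+\|_{L^2}^2+\|p_-\|_{L^2}^2+2\langle e,\,p_++p_-\rangle\\
    &\ge\big[2(\kappa-L_2r)^2-(2L_1+\kappa)L_2r\big]\|v\|^2\\
    &\ge\big[2\kappa^2-(2L_1+5\kappa)L_2r\big]\|v\|^2
    \ge\kappa^2\|v\|^2 .
\end{align*}
Thus $J-\frac{\kappa^2}{2}\|\cdot\|^2$ is midpoint convex on $\mathcal{B}$.
A continuous midpoint convex function is convex \cite{jensen}, which proves 2).

3) If $\eta\in\Xi\setminus\mathcal{B}$, then \eqref{eq:id} and \eqref{eq:close} give
\begin{align*}
    \sqrt{J(\eta)}\ge\kappa\|\eta-\bar\eta\|-\frac{\kappa r}{2}>\frac{\kappa r}{2}\ge\sqrt{J(\bar\eta)} .
\end{align*}
On the compact ball $\mathcal{B}$, the function $J$ is continuous and strictly convex, so it has exactly one minimizer there.
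Its value is at most $J(\bar\eta)$, so this point is the only minimizer over $\Xi$.
\end{proof}

\begin{remark}
Identifiability is a statement about increments, and the proof applies it to increments.
For this reason there is no need to convert it into positive definiteness of a matrix at $\bar\eta$, and then to show that positive definiteness survives perturbations of the data and of the parameter.
Those are the tasks of \cite[Lemmas~6--8]{altaha}.
Note also that part 3) proves that a minimizer exists, although $\Xi$ need not be closed.
\end{remark}

\section{The Role of Smoothness} \label{sec:smooth}

Assumption~\ref{a:smooth} enters the proof only through \eqref{eq:lip}.
Theorem~\ref{thm:main} therefore remains valid when the equilibrium has merely a bounded Lipschitz gradient, in which case $J$ may fail to be twice differentiable.

The deterministic part of the argument, which derives 2) and 3) from \eqref{eq:close}, cannot be extended to H\"older continuous gradients.
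To see this, take $\mathcal{S}=\Xi=[-1,1]$, $\bar\eta=0$, $U=-\frac12s^2+\theta s$ and $a\in(0,1)$.
Let $\theta_\eta$ equal $\eta$ on the first half of $[0,1]$ and $|\eta|^{1+a}$ on the second.
Then $\bar s_\eta=\theta_\eta$ has an $a$-H\"older gradient and satisfies \eqref{eq:id} with $L_{\bar\eta}=\sqrt2$.
Replace $\bar s^{[N]}$ in \eqref{eq:problem} by the profile equal to $0$ on the first half and to $\epsilon>0$ on the second.
The function
\begin{align*}
    2\big(J(\eta)-J(0)\big)=\eta^2+|\eta|^{2+2a}-2\epsilon|\eta|^{1+a}
\end{align*}
is even, and it is negative for small $\eta\ne0$.
Hence $J$ has at least two global minimizers, however small $\epsilon$ is.

\section{Conclusions}

We proved the theorem of Al Taha and Parise by comparing increments of the graphon equilibrium and expanding a square.
The argument gives strong convexity on an explicit ball, and a unique estimator as soon as the sampling error is below an explicit threshold.
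It says nothing about stationary points outside that ball, so the question of global convergence of algorithms raised in \cite{altaha} is not settled here.

\end{document}
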